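# A Hilbert-Space Contraction for Solving Non-Linear DSGE Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers that alternate time iteration with regression are stable when time iteration is a contraction in the mean-square norm of the regression. We prove this property for a class of economies with one endogenous state and an arbitrary exogenous state. The class includes growth and savings models with taxes, borrowing limits or irreversible investment, and the real business cycle model with elastic labor. In the growth model one fits the square root of marginal utility and samples wealth uniformly. The modulus is then $\sqrt\beta$, whatever the preferences and technology. It follows that least-squares iteration is globally stable for every basis and that mean-square Euler residuals bound the true error. With inelastic labor, the LASSO attains its usual sparse rate when only the solution is sparse. For deterministic models with several endogenous states we compute the best local modulus over all sampling measures. It can exceed one with two capital goods.

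**Keywords:** DSGE models; Time iteration; Hellinger distance; Projection methods; LASSO; Euler equation errors

## 1 Introduction

A recursive equilibrium solves a functional equation

$$\Gamma(\phi^*)=\phi^*.$$

Many global solution methods evaluate $\Gamma$ on a sample of states, fit a function to the results, and repeat. The fit is non-expansive in an $L^2$ norm, while the familiar contraction theorems for $\Gamma$ use a supremum norm. The two steps together can diverge (Tsitsiklis and Van Roy (1996)).

Orestes (2019) develops LASSO and kernel solvers of this type. His analysis assumes that $\Gamma$ is an $L^2$ contraction, and he notes that he has no proof of this even for the stochastic growth model.

We show that the assumption holds after a change of variable. Let $K$ be the time iteration operator of Coleman (1990) for the growth model. Write $x$ for wealth, $z$ for the exogenous state and $\pi$ for its stationary law. For consumption rules $c,\tilde c$ that increase with wealth,

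$$\iint\Big(\sqrt{u'(Kc)}-\sqrt{u'(K\tilde c)}\Big)^2dx\,\pi(dz)\;\le\;\beta\iint\Big(\sqrt{u'(c)}-\sqrt{u'(\tilde c)}\Big)^2dx\,\pi(dz).$$

No bound on curvature or returns is needed, and the shocks need not have a density. With a suitable extension of $K$, only one of the two rules has to be monotone. We take that rule to be the solution, so the regression does not have to preserve shape.

The proof combines two facts. Time iteration shrinks the area between two marginal value curves by the factor $\beta$. Also, raising tomorrow's curve proportionally raises today's by at most the same proportion. The squared distance above, a Hellinger distance, is a mixture of the areas between one curve and rescalings of the other.

Three consequences follow. Least-squares time iteration is stable from any initial guess, and its limiting error is at most $(1-\beta)^{-1/2}$ times that of the best approximation. The root-mean-square Euler residual, divided by $1-\sqrt\beta$, bounds the true error. The number of draws needed depends on the complexity of the solution, and not on that of the intermediate iterates or directly on the dimension of $z$.

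We also determine what goes wrong in higher dimension. For deterministic models satisfying a rank condition, a local $L^2$ contraction exists exactly when

$$|\text{smallest unstable root}|^2\times|\text{product of the stable roots}|>1 .$$

Two independent Cobb–Douglas sectors can violate this condition. Our positive results therefore cannot extend to general multi-sector economies. They also do not cover the New Keynesian application in Orestes (2019).

The closest contraction results are those of Deaton and Laroque (1992), Li and Stachurski (2014) and Ma, Stachurski and Toda (2020). They use the supremum distance between marginal utilities, linear returns, and conditions of the type $\beta R<1$. For non-linear and distorted technologies, Coleman (1991) and Datta, Mirman and Reffett (2002) use monotonicity and concavity of the operator. Our scaling condition descends from theirs.

On the numerical side, projection methods go back to Judd (1992), and Scheidegger and Bilionis (2019) use kernel regression. Stachurski (2008) obtains stability from approximations that are non-expansive in the supremum norm, which excludes general least squares. Tsitsiklis and Van Roy (1999) prove an $L^2$ contraction for optimal stopping, and Ghavamzadeh et al. (2011) analyze the LASSO for a fixed policy. In both cases the law of motion is given. Munos and Szepesvári (2008) allow controlled states, but need density-ratio bounds and a class that approximates the image under $\Gamma$ of each of its members.

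On accuracy, Santos (2000) bounds policy errors by the largest Euler residual, with constants that involve curvature. Scheidegger and Surbek (2026) exhibit wrong solutions of the irreversible investment model whose residuals are small on average along their own simulated paths. Our bound applies to that model and identifies an average that does certify accuracy.

Three devices are borrowed from other fields. The use of order and integral inequalities to obtain $L^1$ and $L^p$ estimates follows Brezis and Strauss (1973) and Crandall and Tartar (1980). The representation of a divergence as a mixture of positive parts is standard (Liese and Vajda (2006)). Our treatment of multiple roots adapts the transport-collapse method of Brenier (1984).

Section 2 defines the operator and the algorithm. Section 3 states the results, and Section 4 applies them to specific economies. Proofs are in the Appendix.

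## 2 The Solution Framework

### 2.1 Overview

The exogenous state $z$ follows a Markov kernel $Q$ on a standard Borel space $Z$. The endogenous state $x$ lies in an interval $I\subseteq(0,\infty)$. All sets and functions are Borel, $|\cdot|$ applied to a set is Lebesgue measure, and $0\cdot\infty=0$.

Given a shadow price of saving $m>0$, the within-period conditions determine savings and the marginal value of the state:

$$s=H(x,m,z),\qquad p=P(x,m,z)>0 .$$

Savings $s>0$ lead to the state $h(s,z,z')\in I$ and earn the private marginal return $R(s,z,z')\ge0$. The discount factor is $b(z,z')\ge0$. If $f\ge0$ is next period's marginal value function, the marginal benefit of saving is

$$g_f(s,z)=\int b(z,z')\,R(s,z,z')\,f\big(h(s,z,z'),z'\big)\,Q(z,dz').\tag{2.1}$$

Time iteration finds $m$ such that

$$s=H(x,m,z)\ge0,\qquad m\ge g_f(s,z),\quad\text{with equality if }s>0,\tag{2.2}$$

and returns $P(x,m,z)$. At $s=0$, $g_f$ is read as a right limit. In the growth model, $H=x-(u')^{-1}(m)$ and $P=m$.

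### 2.2 The time iteration operator

Let $\Omega=I\times(0,\infty)\times Z$. Call $(x,p,z)\in\Omega$ *high for $g$* if some $m>0$ satisfies

$$P(x,m,z)=p,\qquad H(x,m,z)>0,\qquad m\ge g\big(H(x,m,z),z\big).$$

Otherwise call it *low*, and let $L(g)$ be the set of low points. Under the assumptions below, if $f$ is non-increasing in $x$, time iteration returns the value of $p$ that separates low from high.

Fix $\nu\ge0$, with $I=(0,\infty)$ if $\nu>0$. In the examples $\nu$ is the Frisch elasticity of labor supply, and the reader may first take $\nu=0$. We use the coordinates

$$\xi=x\,p^{-\nu},\qquad q=p^{(1+\nu)/2},$$

which map $I\times(0,\infty)$ onto itself. For $E\subseteq\Omega$, let $f_E(x,z)$ be the length of its $p$-section at $(x,z)$, and let $\rho_E(\xi,z)$ be the length of its $q$-section at $(\xi,z)$.

A guess is a function $\phi(\xi,z)$. It defines the region $E_\phi=\{q<\phi(\xi,z)\}$, and we set

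$$\Gamma(\phi):=\rho_{L(g_f)},\qquad\text{where } f=f_{E_\phi}.\tag{2.3}$$

For $\nu=0$ this reads $f=\phi_+^2$ and $\Gamma(\phi)(x,z)=|\{q>0:(x,q^2,z)\in L(g_f)\}|$.

A set is *lower* if, whenever it contains $(x,p,z)$, it contains every point $(x',p',z)$ of its space with $x'\le x$ and $p'\le p$. A guess $\psi\ge0$ is *admissible* if $E_\psi$ is lower. For $\nu=0$ this means that $\psi$ is non-increasing in $x$.

On admissible guesses, $\Gamma$ is ordinary time iteration in new coordinates. In the growth model, $\Gamma(\sqrt{u'(c)})=\sqrt{u'(Kc)}$. For other guesses the Euler residual may change sign at several points $q_1<\dots<q_{2j+1}$, and $\Gamma$ returns $q_1-q_2+\dots+q_{2j+1}$.

A *solution* is an admissible, almost everywhere finite $\phi^*$ with $\Gamma(\phi^*)=\phi^*$ almost everywhere.

### 2.3 Regression Algorithm

Since $\Gamma(\phi)$ is the length of a set, it can be estimated from the sign of one Euler residual. We state the algorithm for $\nu=0$ and bounded $I$. The sampling law $\pi$ is specified in Assumption 2.

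> **Algorithm 1** Regression time iteration
>
> Choose a convex class $\mathcal G$ of functions bounded in absolute value by $B$, a guess $\phi_0\in\mathcal G$, and integers $n\ge2$ and $N\ge1$.
>
> For $t=0,1,\dots$, perform steps 1–3 independently for $i=1,\dots,n$, and then step 4.
>
> 1. Independently draw $x_i$ uniformly from $I$, $z_i$ from $\pi$, and $q_i$ uniformly from $(0,B)$.
> 2. Draw $N$ independent successors from $Q(z_i,\cdot)$. Let $\widehat g_i$ be the sample version of (2.1) with $f=(\phi_t)_+^2$.
> 3. Set $Y_i=B$ if $(x_i,q_i^2,z_i)$ is low for $\widehat g_i$, and $Y_i=0$ otherwise.
> 4. Let $\phi_{t+1}$ minimize $\frac1n\sum_i(Y_i-\phi(x_i,z_i))^2$ over $\phi\in\mathcal G$.

Each label needs one inversion of $P$ in $m$ and at most one value of $\widehat g_i$. The Euler equation is never solved. We take minimizers over $\mathcal G$ to exist, and minimizers and suprema to be measurable.

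## 3 Theoretical Framework

### 3.1 Overview

Throughout, $\|\cdot\|$ is the $L^2$ norm for the measure $\mu=d\xi\times\pi$, and it may be infinite. We write $\kappa=\sqrt\beta$.

### 3.2 Assumptions

The conditions hold for all $z,z'$, which we omit where possible.

**Assumption 1.** (Monotonicity) $H$ is non-decreasing in $x$ and in $m$. $P$ is non-increasing in $x$. As a function of $m$, $P$ is strictly increasing, locally absolutely continuous and unbounded. $R$ is non-increasing in $s$.

**Assumption 2.** (Discounting)

(i) $\partial_mP\le\partial_xH$ for almost every $(x,m)$, and $\int_s^{s'}R\le h(s')-h(s)$ for $s<s'$.

(ii) There are a probability measure $\pi$ and $\beta\in(0,1)$ such that, for every $Z_0\subseteq Z$,

$$\int\pi(dz)\int_{Z_0}b(z,z')\,Q(z,dz')\le\beta\,\pi(Z_0).$$

Part (i) says that private marginal returns do not exceed social ones. For a planner the two are equal. With a constant discount factor $\beta$, part (ii) holds for any stationary law $\pi$.

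Gaussian discount shocks are also allowed. Let $z'=\varrho z+\varsigma\varepsilon$ with $\varepsilon\sim N(0,1)$ and $|\varrho|<1$, and let $b=\bar b e^{z'}$. Put $v=\varsigma^2/(1-\varrho^2)$. Then (ii) holds with $\pi=N(v/(1-\varrho),v)$ and $\beta=\bar b\exp\{\varsigma^2/(2(1-\varrho)^2)\}$, provided this number is below one.

**Assumption 3.** (Scaling) For every $\lambda\ge1$,

$$H(\lambda^\nu x,\lambda m)\ge\lambda^\nu H(x,m),\qquad P(\lambda^\nu x,\lambda m)\le\lambda P(x,m),\qquad h(\lambda^\nu s)\ge\lambda^\nu h(s).$$

For $\nu=0$, this only adds that $P/m$ is non-increasing in $m$.

### 3.3 General Results

The first proposition is the main result.

**Proposition 1.** *(Contraction) Under Assumptions 1–3, $\Gamma$ maps admissible functions to admissible functions. If $\psi$ is admissible, and $\psi$ and $\Gamma(\psi)$ are finite almost everywhere, then for every $\phi$,*

$$\|\Gamma(\phi)-\Gamma(\psi)\|\le\sqrt\beta\,\|\phi-\psi\| .$$

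*The constant cannot be lowered over this class of economies.*

**Remark 1.** Let $\nu=0$ and $\|\Gamma(0)\|<\infty$. The admissible elements of $L^2(\mu)$ form a closed convex cone. Projection onto this cone, followed by $\Gamma$, is a contraction on all of $L^2(\mu)$ that extends time iteration. This is the property assumed by Orestes (2019). The results below do not need that projection.

**Proposition 2.** *Under Assumptions 1–3, the following hold.*

*(i) (Existence and uniqueness) Suppose $\psi_0$ is admissible and finite almost everywhere, with $\|\Gamma(\psi_0)-\psi_0\|<\infty$. Up to null sets, exactly one solution lies at finite distance from $\psi_0$.*

*For the remaining parts, let $\phi^*$ be a solution.*

*(ii) (Projection methods) Let $\mathcal G\subseteq\phi^*+L^2(\mu)$ be closed and convex, with nearest-point projection $\Pi$. If $\phi_0\in\mathcal G$ and $\phi_{t+1}=\Pi(\Gamma(\phi_t))$, then*

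$$\|\phi_t-\phi^*\|^2\le\beta^t\|\phi_0-\phi^*\|^2+\frac{\inf_{\gamma\in\mathcal G}\|\gamma-\phi^*\|^2}{1-\beta}.$$

*(iii) (Accuracy) Every $\phi$ at finite distance from $\phi^*$ satisfies $\|\phi-\phi^*\|\le\|\Gamma(\phi)-\phi\|/(1-\kappa)$.*

*(iv) (Euler equation errors) Let $\nu=0$, and let $\sqrt f$ be admissible and at finite distance from $\phi^*$. Suppose that at each state $f=P(x,m,z)$ for some $m>0$, with $s=H(x,m,z)\ge0$ and $H(x,m',z)>0$ for all $m'>m$. Define*

$$\widetilde f=P(x,\widetilde m,z),\qquad\widetilde m=\begin{cases}g_f(s,z),&s>0,\\ \max\{m,g_f(0+,z)\},&s=0,\end{cases}$$

*extending $P$ by its limits at $0$ and $\infty$. Then*

$$\big\|\sqrt f-\phi^*\big\|\le\frac{\big\|\sqrt f-\sqrt{\widetilde f}\,\big\|}{1-\sqrt\beta}.$$

In the growth model, $f$ and $\widetilde f$ are the two sides of the Euler equation. The bound in (iv) can thus be computed for any feasible increasing consumption rule, however it was obtained.

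### 3.4 Applications

We now bound the error of Algorithm 1 for every sample size and every number of iterations. With independent random signs $\varepsilon_i$, the Rademacher complexity of $\mathcal G$ is

$$\mathfrak R_n=\mathbb E\sup_{\phi\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_i\phi(x_i,z_i).$$

**Proposition 3.** *Let Assumptions 1–3 hold with $\nu=0$, in units such that $|I|=1$. Let $\phi^*\le B$ be a solution, and suppose $b(z,z')R(s,z,z')\le r(s)$ with $\bar r=\int_0^\infty r<\infty$.*

*(i) (General classes) Algorithm 1 satisfies*

$$\mathbb E\|\phi_t-\phi^*\|^2\le4B^2\kappa^t+\frac{\inf_{\gamma\in\mathcal G}\|\gamma-\phi^*\|^2+16B\,\mathfrak R_n}{1-\kappa}+\frac{\bar rB^2}{(1-\kappa)^2N}.$$

*(ii) (LASSO) Let $\Psi=(\Psi_1,\dots,\Psi_J)$ satisfy $|\Psi_j|\le1$, and let its Gram matrix under $\mu$ have smallest eigenvalue $\sigma>0$. Take $\mathcal G=\{\Psi\theta:\|\theta\|_1\le B\}$. Add to the objective in step 4 the penalty $2\lambda_n\|\theta\|_1$, where $\lambda_n=4B\sqrt{\log(2Jn)/n}$. Then for every $\theta$ with $\|\theta\|_1\le B$ and at most $S\ge1$ non-zero entries,*

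$$\mathbb E\|\phi_t-\phi^*\|^2\le4B^2\kappa^{t/2}+\frac{4\|\Psi\theta-\phi^*\|^2}{1-\kappa}+\frac{26\,S\lambda_n^2/\sigma+2\bar rB^2/N}{(1-\kappa)^2}.$$

Part (i) covers kernel regression. For the ball of radius $B$ in a reproducing kernel Hilbert space with kernel bounded by one, $\mathfrak R_n\le B/\sqrt n$ (Shalev-Shwartz and Ben-David (2014), Chapter 26).

With $N=n$, part (ii) gives the rate $S\log(Jn)/n$ of ordinary sparse regression. The functions $\Gamma(\phi_t)$ need not be sparse, smooth or close to $\mathcal G$.

### 3.5 Several Endogenous States

Consider a deterministic model with states $k\in\mathbb R^d$. Let $e\in\mathbb R^\ell$ be the deviation of the jump variables from their equilibrium rule, and suppose the equilibrium conditions are

$$k'=Ak+F(e'),\qquad e=Me'.\tag{3.1}$$

Here $A$ is invertible, the spectral radii satisfy $\operatorname{spr}(A)<1$ and $0<\operatorname{spr}(M)<1$, and $F$ is $C^1$ with bounded derivative and $F(0)=0$.

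Linear models that satisfy the conditions of Blanchard and Kahn (1980) and have finite non-zero roots take this form. The eigenvalues of $A$ are the stable roots, and those of $M$ are the reciprocals of the unstable roots. The non-linear model of Section 4.4 also has this form.

Time iteration is $Ke(k)=Me(k')$, where $k'=Ak+F(e(k'))$, and the solution is $e=0$. Let $\mathcal E_\epsilon$ be the set of rules with supremum norm and Lipschitz constant at most $\epsilon$, where $\epsilon>0$ is small. Define

$$\kappa_*=\frac{\operatorname{spr}(M)}{\sqrt{|\det A|}}.$$

**Proposition 4.**

*(i) (Upper bound) For each $\vartheta>\kappa_*$ there are Euclidean norms and an $\epsilon$ such that $K$ maps $\mathcal E_\epsilon$ into itself and is $\vartheta$-Lipschitz there in $L^2(dk)$.*

*(ii) (Lower bound) Suppose $\sum_{j\ge0}A^jF'(0)M^j$ has rank $d$. Let $\omega$ be any non-zero measure that is finite on bounded sets. If, for some constant $C_0$,*

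$$\|K^te-K^t\tilde e\|_{L^2(\omega)}\le C_0\vartheta^t\|e-\tilde e\|_{L^2(\omega)}\quad\text{for all }t\text{ and all }e,\tilde e\in\mathcal E_\epsilon,$$

*then $\vartheta\ge\kappa_*$.*

*(iii) (Instability) Suppose $\kappa_*>1$ and $\operatorname{spr}(M)$ is an eigenvalue of $M$. Sample uniformly from any bounded neighborhood of $k=0$. There is a basis consisting of one function for which the solution is a repelling fixed point of least-squares time iteration, even with an infinite sample.*

Because $C_0$ is arbitrary, part (ii) applies to every metric that is equivalent to an $L^2(\omega)$ norm up to constant factors. When $\kappa_*>1$, no choice of sampling measure and no pointwise bi-Lipschitz transformation of the policy gives a contraction.

## 4 Examples

Below, $u'$ is a continuous, strictly decreasing bijection of $(0,\infty)$ with inverse $C$. Assumption 2(ii) is maintained in Sections 4.1–4.3.

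### 4.1 Growth and savings models

Let $x$ be wealth, and take $\nu=0$, $H=x-C(m)$ and $P=m$. Then $\partial_mP=\partial_xH=1$. The assumptions hold whenever $R$ is non-increasing and $\int_s^{s'}R\le h(s')-h(s)$. This covers:

- the stochastic growth model, with $h$ increasing and concave and $R=\partial_sh$;
- the income fluctuation problem with a borrowing limit and risky returns, where $h=R(z,z')s+y(z')$;
- economies with capital taxes or production externalities, where the private return is decreasing and below the social return, and $h$ need not be concave.

If wealth stays in $I=[\underline x,\bar x]$ with $\underline x>0$, extend $h$ as a constant and set $R=0$ for $s>\bar x$. Since $\Gamma(0)=\sqrt{u'(x)}$ is bounded, Proposition 2(i) applies with $\psi_0=0$.

Some change of variable is necessary. With log utility and output $z's^\alpha$, the operator $K$ sends the rule $c=ax$ to $c=ax/(\alpha\beta+a)$. The slope in $a$ at zero is $1/(\alpha\beta)>1$, so $K$ is not a contraction in any norm on consumption that is finite on linear rules. The formula printed in Orestes (2019) evaluates savings at the old rule. It gives $a\mapsto a(1-a)/(\alpha\beta)$, which has the same slope at zero.

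### 4.2 Irreversible investment

Let $x$ be capital and $\eta\in(0,1]$ its undepreciated share. Let output $y(x,z)$ be positive, increasing, concave and $C^1$ in $x$. With non-negative investment,

$$H=\eta x+(y-C(m))_+,\qquad P=\max\{m,u'(y)\}\,y_x+\eta m,\qquad h=s,\qquad R=1 .$$

Almost everywhere, $\partial_mP=\partial_xH=\eta+y_x\mathbf 1\{m>u'(y)\}$. Also $P/m$ is non-increasing in $m$. The assumptions hold with $\nu=0$.

### 4.3 A real business cycle model

Let $Y(x,l,z)$ be output plus undepreciated capital. Assume it is $C^2$, concave and homogeneous of degree one in capital $x$ and labor $l$, with $Y_x,Y_l>0$. Then $Y_{xl}\ge0$. With Frisch elasticity $\nu>0$ and a labor wedge $w(z)>0$, hours solve $l^{1/\nu}=mwY_l$. Given public spending $G(z)\ge0$,

$$H=Y-C(m)-G,\qquad P=mY_x,\qquad h=s,\qquad R=1 .$$

A tax on the gross return to capital can be included in $b$.

Put $\Lambda=l^{1/\nu-1}/\nu-mwY_{ll}>0$. Implicit differentiation gives $l_m=wY_l/\Lambda$ and $l_x=mwY_{xl}/\Lambda$. Hence

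$$\partial_mP=\partial_xH=Y_x+\frac{mwY_lY_{xl}}{\Lambda}>0,\qquad\partial_xP=m\Big(Y_{xx}+\frac{mwY_{xl}^2}{\Lambda}\Big)\le0,$$

where the last inequality uses $Y_{xl}^2\le Y_{xx}Y_{ll}$. Both $H$ and $P/m$ are non-decreasing in $m$, so in particular $P$ is unbounded.

Replacing $(x,m)$ by $(\lambda^\nu x,\lambda m)$ multiplies $l$ and $Y$ by $\lambda^\nu$, multiplies $P$ by $\lambda$, and does not raise $C+G$. Thus Assumption 3 holds as well.

### 4.4 A multi-sector growth model

Take $d$ independent sectors with log utility, output $s_i^{\alpha_i}$ and no shocks, where $1>\alpha_1\ge\dots\ge\alpha_d>0$. The Euler equations are $x_i/c_i=1+\alpha_i\beta\,x_i'/c_i'$.

Let $k_i$ be the log deviation of $x_i$ from its steady state, and let $e_i=x_i/c_i-1/(1-\alpha_i\beta)$. Then, exactly,

$$e_i=\alpha_i\beta\,e_i',\qquad k_i'=\alpha_ik_i+\alpha_i\log\frac{1-c_i/x_i}{\alpha_i\beta}.$$

Near $e=0$ this is (3.1), with $A=\operatorname{diag}(\alpha_i)$, $M=\beta A$, and $F'(0)$ diagonal and positive. The rank and eigenvalue conditions of Proposition 4 hold, and

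$$\kappa_*=\beta\sqrt{\frac{\alpha_1}{\alpha_2\cdots\alpha_d}} .$$

With $\beta=0.98$, two sectors with shares $0.4$ and $0.3$ give $\kappa_*\approx1.13$. Three sectors with share $0.3$ give $\kappa_*\approx1.79$. Each sector on its own satisfies Proposition 1.

## 5 Conclusion

For the one-asset economies studied here, time iteration contracts in a norm in which least squares is non-expansive. In the growth model the recipe is to fit $\sqrt{u'(c)}$, draw wealth uniformly, and draw shocks from their stationary law. With several endogenous states, the dynamics can compress volume faster than the Euler equation damps errors, and no fixed sampling measure restores the contraction.

Proposition 4 concerns models without shocks. We have not determined how much noise restores a contraction in higher dimension, or whether Assumption 3 can be removed by another choice of coordinates.

## Bibliography

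Blanchard, O. J. and C. M. Kahn (1980). The solution of linear difference models under rational expectations. *Econometrica 48*, 1305–1311.

Brenier, Y. (1984). Averaged multivalued solutions for scalar conservation laws. *SIAM Journal on Numerical Analysis 21*, 1013–1037.

Brezis, H. and W. A. Strauss (1973). Semi-linear second-order elliptic equations in $L^1$. *Journal of the Mathematical Society of Japan 25*, 565–590.

Bühlmann, P. and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

Coleman, W. J. (1990). Solving the stochastic growth model by policy-function iteration. *Journal of Business & Economic Statistics 8*, 27–29.

Coleman, W. J. (1991). Equilibrium in a production economy with an income tax. *Econometrica 59*, 1091–1104.

Crandall, M. G. and L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society 78*, 385–390.

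Datta, M., L. J. Mirman, and K. L. Reffett (2002). Existence and uniqueness of equilibrium in distorted dynamic economies with capital and labor. *Journal of Economic Theory 103*, 377–410.

Deaton, A. and G. Laroque (1992). On the behaviour of commodity prices. *Review of Economic Studies 59*, 1–23.

Ghavamzadeh, M., A. Lazaric, R. Munos, and M. Hoffman (2011). Finite-sample analysis of Lasso-TD. In *International Conference on Machine Learning*.

Judd, K. L. (1992). Projection methods for solving aggregate growth models. *Journal of Economic Theory 58*, 410–452.

Li, H. and J. Stachurski (2014). Solving the income fluctuation problem with unbounded rewards. *Journal of Economic Dynamics and Control 45*, 353–365.

Liese, F. and I. Vajda (2006). On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory 52*, 4394–4412.

Ma, Q., J. Stachurski, and A. A. Toda (2020). The income fluctuation problem and the evolution of wealth. *Journal of Economic Theory 187*, 105003.

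Munos, R. and C. Szepesvári (2008). Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research 9*, 815–857.

Orestes, V. M. (2019). *A Framework for Solving Non-Linear DSGE Models*. Master's dissertation, Fundação Getulio Vargas, São Paulo.

Santos, M. S. (2000). Accuracy of numerical solutions using the Euler equation residuals. *Econometrica 68*, 1377–1402.

Scheidegger, S. and I. Bilionis (2019). Machine learning for high-dimensional dynamic stochastic economies. *Journal of Computational Science 33*, 68–82.

Scheidegger, S. and O. Surbek (2026). Kritik der neuronalen Vernunft: Pathologies and remedies in deep learning for dynamic economic models. arXiv:2612.39990.

Shalev-Shwartz, S. and S. Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.

Stachurski, J. (2008). Continuous state dynamic programming via nonexpansive approximation. *Computational Economics 31*, 141–160.

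Tsitsiklis, J. N. and B. Van Roy (1996). Feature-based methods for large scale dynamic programming. *Machine Learning 22*, 59–94.

Tsitsiklis, J. N. and B. Van Roy (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control 44*, 1840–1851.

## Appendix A – Proofs

### A.1 Proof of Proposition 1

We work with subsets of $\Omega$ and of $\Omega'=(0,\infty)^2\times Z$, whose points are $(s,m,z)$. The coordinates $(\xi,q)$ and the definitions below apply to both spaces.

Let $\delta_\tau$ multiply $q$ by $\tau>0$ and fix $(\xi,z)$. In the original coordinates,

$$\delta_\tau(x,p,z)=(\lambda^\nu x,\lambda p,z),\qquad\lambda=\tau^{2/(1+\nu)} .$$

This map sends lower sets to lower sets. Define the area measure

$$\mathsf a=(1+\nu)\,dx\,dp\,\pi(dz)=2q\,dq\,d\xi\,\pi(dz).$$

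For a set $E$ and a lower set $G$, put

$$D(E,G)=\int_1^\infty\mathsf a(E\setminus\delta_\tau G)\,\frac{d\tau}{\tau^2}+\int_0^1\mathsf a(\delta_\tau G\setminus E)\,\frac{d\tau}{\tau^2}.$$

The first lemma relates $D$ to the Hilbert norm.

**Lemma 1.** *If $\rho_G<\infty$ almost everywhere, then $D(E,G)\ge\|\rho_E-\rho_G\|^2$. Equality holds if each $q$-section of $E$ is an interval starting at zero, possibly empty.*

*Proof.* Fix $(\xi,z)$ with $q_0=\rho_G(\xi,z)<\infty$, and let $E_0$ be the $q$-section of $E$. Both $x$ and $p$ are non-decreasing in $q$, so the section of $G$ is $(0,q_0)$ up to an endpoint.

A point $q\in E_0$ with $q>q_0$ lies outside $\delta_\tau G$ for $\tau<q/q_0$. Its total weight in $D$ is

$$2q\int_1^{q/q_0}\tau^{-2}d\tau=2(q-q_0),$$

which is also valid when $q_0=0$. A point $q\notin E_0$ with $q<q_0$ has weight $2q\int_{q/q_0}^1\tau^{-2}d\tau=2(q_0-q)$. Other points have weight zero. By Tonelli's theorem,

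$$D(E,G)=\int\Big(\int_{E_0\triangle(0,q_0)}2|q-q_0|\,dq\Big)d\mu.\tag{A.1}$$

Let $\ell_+=|E_0\setminus(0,q_0)|$ and $\ell_-=|(0,q_0)\setminus E_0|$. Given these lengths, the inner integral is smallest when both sets are intervals adjacent to $q_0$. It is therefore at least

$$\ell_+^2+\ell_-^2\ge(\ell_+-\ell_-)^2=(\rho_E-\rho_G)^2 .$$

Both steps are equalities when $E_0$ is an interval starting at zero. □

Call a map $T$ between sets a *Blackwell map with coefficient $c$* if:

- **(a)** $\mathsf a(TE\setminus T\widetilde E)\le c\,\mathsf a(E\setminus\widetilde E)$ for all $E,\widetilde E$;
- **(b)** for every lower $G$, the set $TG$ is lower and $T\delta_\tau G\subseteq\delta_\tau TG$ for all $\tau\ge1$.

**Lemma 2.** *Such a map satisfies $D(TE,TG)\le c\,D(E,G)$ for every $E$ and every lower $G$.*

*Proof.* For $\tau\ge1$, properties (b) and (a) give

$$\mathsf a(TE\setminus\delta_\tau TG)\le\mathsf a(TE\setminus T\delta_\tau G)\le c\,\mathsf a(E\setminus\delta_\tau G).$$

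For $\tau<1$, apply (b) to the lower set $\delta_\tau G$ with the factor $1/\tau$. This yields $\delta_\tau TG\subseteq T\delta_\tau G$, so

$$\mathsf a(\delta_\tau TG\setminus TE)\le\mathsf a(T\delta_\tau G\setminus TE)\le c\,\mathsf a(\delta_\tau G\setminus E).$$

Integrate both bounds against $d\tau/\tau^2$. □

We split time iteration into an expectation step and a within-period step. For $E\subseteq\Omega$ and $U\subseteq\Omega'$, define

$$T_1E=\{(s,m,z):m<g_{f_E}(s,z)\},$$

$$T_2U=\Omega\setminus\big\{(x,P(x,m,z),z):\;H(x,m,z)>0,\ (H(x,m,z),m,z)\notin U\big\}.$$

Then $T_2\{m<g\}=L(g)$ and $\Gamma(\phi)=\rho_{T_2T_1E_\phi}$.

Both steps use one elementary inequality. If $R\ge0$ and $\int_s^{s'}R\le h(s')-h(s)$ for all $s<s'$, then

$$\int\chi(h(s))\,R(s)\,ds\le\int\chi(x)\,dx\qquad\text{for all }\chi\ge0.\tag{A.2}$$

Indeed, $h$ is non-decreasing, so the preimage of an interval is an interval. The image of $R\,ds$ under $h$ thus gives each interval at most its length, and is dominated by Lebesgue measure.

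**Lemma 3.** *$T_1$ is a Blackwell map with coefficient $\beta$.*

*Proof.* (a) Put $\chi=f_{E\setminus\widetilde E}$, so that $f_E\le f_{\widetilde E}+\chi$. By (2.1), the $m$-section of $T_1E\setminus T_1\widetilde E$ has length at most $g_\chi(s,z)$. By (A.2) and Assumption 2,

$$\iint g_\chi\,ds\,d\pi\le\int\pi(dz)\int b(z,z')\Big(\int_I\chi(x,z')\,dx\Big)Q(z,dz')\le\beta\iint\chi\,dx\,d\pi .$$

Multiplying by $1+\nu$ gives (a).

(b) If $G$ is lower, $f=f_G$ is non-increasing in $x$. Then $g_f$ is non-increasing in $s$, and $T_1G$ is lower. The $p$-sections of $\delta_\tau G$ have length $f^\lambda(x,z)=\lambda f(\lambda^{-\nu}x,z)$. For $\lambda\ge1$, Assumptions 1 and 3 give

$$R(\lambda^\nu s)\,f^\lambda\big(h(\lambda^\nu s)\big)=\lambda R(\lambda^\nu s)\,f\big(\lambda^{-\nu}h(\lambda^\nu s)\big)\le\lambda R(s)\,f(h(s)).$$

Hence $g_{f^\lambda}(\lambda^\nu s,z)\le\lambda g_f(s,z)$, which is the required inclusion. □

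**Lemma 4.** *$T_2$ is a Blackwell map with coefficient $1$.*

*Proof.* Fix $z$. We call the points outside $T_2U$ high for $U$.

(a) Let $\chi$ be the indicator of $U\setminus\widetilde U$, extended by zero to $s\le0$. Since $P$ is injective in $m$, the set $T_2U\setminus T_2\widetilde U$ consists of the points $(x,P(x,m))$ with $\chi(H(x,m),m)=1$. Its Lebesgue measure is

$$\iint\chi(H,m)\,\partial_mP\,dm\,dx\le\iint\chi(H,m)\,\partial_xH\,dx\,dm\le\iint\chi(s,m)\,ds\,dm .$$

The first expression uses absolute continuity of $P$ in $m$. The first inequality is Assumption 2(i). The second is (A.2), applied to the monotone function $H(\cdot,m)$ and its derivative. Integrating over $z$ gives (a).

(b) Let $U$ be lower, and let $(x,p)$ be high for $U$ with shadow price $m$. Take $x'\ge x$ and $p'\ge p$. Since $P(x',m)\le p'$, some $m'\ge m$ satisfies $P(x',m')=p'$. Then $H(x',m')\ge H(x,m)>0$ and $(H(x',m'),m')\notin U$. So $(x',p')$ is high, and $T_2U$ is lower.

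Now let $\tau\ge1$. The point $(\lambda^\nu H(x,m),\lambda m)$ lies outside the lower set $\delta_\tau U$. By Assumption 3, so does $(H(\lambda^\nu x,\lambda m),\lambda m)$. Thus $(\lambda^\nu x,P(\lambda^\nu x,\lambda m))$ is high for $\delta_\tau U$. Since $\lambda p\ge P(\lambda^\nu x,\lambda m)$, the previous paragraph shows that $\delta_\tau(x,p)$ is high for $\delta_\tau U$. Taking complements gives $T_2\delta_\tau U\subseteq\delta_\tau T_2U$. □

We can now prove the proposition. Let $T=T_2T_1$. If $\psi$ is admissible, then $TE_\psi$ is lower, and so is $E_{\Gamma(\psi)}=\bigcup_{\tau<1}\delta_\tau TE_\psi$. Hence $\Gamma(\psi)$ is admissible. Lemmas 1–4 give

$$\|\Gamma(\phi)-\Gamma(\psi)\|^2\le D(TE_\phi,TE_\psi)\le\beta D(E_\phi,E_\psi)=\beta\|\phi_+-\psi\|^2\le\beta\|\phi-\psi\|^2 .$$

For sharpness, take Section 4.1 with log utility, $h=s$, $R=1$, $b=\beta$ and no shocks. Let $\phi=\mathbf 1_{(0,a)}$ and $\psi=2\phi$, so $\|\phi-\psi\|^2=a$. On $(1/\beta,a)$ we have $\Gamma(\phi)=\sqrt\beta$ and $\Gamma(\psi)=2\sqrt\beta$. The squared distance between the images is at least $\beta a-1$. Let $a\to\infty$. □

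### A.2 Proof of Proposition 2

The following inequality handles both exact and estimated projections.

**Lemma 5.** *If $y,\widehat\phi,\gamma\in\phi^*+L^2(\mu)$ and $\langle y-\widehat\phi,\gamma-\widehat\phi\rangle\le\Delta$, then*

$$\|\widehat\phi-\phi^*\|^2\le\|y-\phi^*\|^2+\|\gamma-\phi^*\|^2+2\Delta .$$

*Proof.* Translate so that $\phi^*=0$. Then

$$\|y\|^2+\|\gamma\|^2+2\langle y-\widehat\phi,\gamma-\widehat\phi\rangle-\|\widehat\phi\|^2=\|y+\gamma-\widehat\phi\|^2\ge0.\qquad\square$$

*Part (i).* Countable suprema and infima of admissible functions are admissible, because

$$E_{\sup\psi_j}=\bigcup_jE_{\psi_j},\qquad E_{\inf\psi_j}=\bigcup_{\tau<1}\delta_\tau\bigcap_jE_{\psi_j}.$$

An $L^2$ limit equals almost everywhere the upper limit of a subsequence. The admissible functions at finite distance from $\psi_0$ therefore form a complete metric space, modulo null sets. Proposition 1, applied first with $\psi=\psi_0$, shows that $\Gamma$ maps this space into itself. It is then a contraction there, and Banach's theorem applies.

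*Part (ii).* Apply Lemma 5 with $y=\Gamma(\phi_t)$, $\widehat\phi=\phi_{t+1}$, any $\gamma\in\mathcal G$, and $\Delta=0$. With Proposition 1, this gives

$$\|\phi_{t+1}-\phi^*\|^2\le\beta\|\phi_t-\phi^*\|^2+\|\gamma-\phi^*\|^2 .$$

Iterate and minimize over $\gamma$.

*Part (iii).* By Proposition 1, $\|\phi-\phi^*\|\le\|\phi-\Gamma(\phi)\|+\kappa\|\phi-\phi^*\|$.

*Part (iv).* Fix a state, and recall that $g_f$ is non-increasing.

If $m'<\min\{m,\widetilde m\}$, then either $H(x,m')\le0$, or $s>0$ and $g_f(H(x,m'))\ge g_f(s)=\widetilde m>m'$. In both cases $P(x,m')$ is low. Prices below the range of $P(x,\cdot)$ are low as well.

If $m'>\max\{m,\widetilde m\}$, then $H(x,m')>0$ and $g_f(H(x,m'))\le\widetilde m<m'$. So $P(x,m')$ is high.

Thus $\Gamma(\sqrt f)$ lies between $\sqrt f$ and $\sqrt{\widetilde f}$ at every state, and part (iii) gives the bound. □

### A.3 Proof of Proposition 3

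Condition on $\phi_t$. Let $y(x,z)=\mathbb E[Y_i\mid x_i=x,z_i=z]$ be the regression function of the labels.

**Lemma 6.** $\displaystyle\|y-\phi^*\|^2\le\kappa\|\phi_t-\phi^*\|^2+\frac{\bar rB^2}{(1-\kappa)N}.$

*Proof.* Let $g$ and $g^*$ be given by (2.1) with $f=(\phi_t)_+^2$ and $f=(\phi^*)^2$. Generate the successors as Borel functions of $z$ and of independent uniform variables, so that $\widehat g(s,z)$ is a random function. Given these variables, the mean label is $\widehat\rho=\rho_{L(\widehat g)\cap\{q<B\}}$, and $y=\mathbb E\widehat\rho$.

We have $\rho_{L(g^*)}=\phi^*\le B$ almost everywhere. By (A.1), deleting the part $q\ge B$ of a set cannot increase $D(\cdot,L(g^*))$. Lemmas 1–4 therefore give

$$\|\widehat\rho-\phi^*\|^2\le D\big(L(\widehat g),L(g^*)\big)\le\big\|\sqrt{\widehat g}-\sqrt{g^*}\big\|^2,\qquad\big\|\sqrt g-\sqrt{g^*}\big\|\le\kappa\|\phi_t-\phi^*\|,$$

where functions of $(s,z)$ are integrated against $ds\,d\pi$.

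The summands of $\widehat g$ lie in $[0,r(s)B^2]$ and have mean $g$. Where $g>0$,

$$\mathbb E\big(\sqrt{\widehat g}-\sqrt g\big)^2\le\frac{\operatorname{Var}\widehat g}{g}\le\frac{r(s)B^2}{N}.$$

Where $g=0$, the left side vanishes. By the triangle and Jensen inequalities,

$$\|y-\phi^*\|\le\kappa\|\phi_t-\phi^*\|+B\sqrt{\bar r/N}.$$

Conclude with $(\kappa a+a')^2\le\kappa a^2+a'^2/(1-\kappa)$. □

Write $\widehat\phi=\phi_{t+1}$ and $d_t=\mathbb E\|\phi_t-\phi^*\|^2$, so that $d_0\le4B^2$. Let $\mathbb P_n$ denote the average over the current sample and $\mathbb P$ the corresponding population mean.

*Part (i).* Fix $\gamma\in\mathcal G$. Since $\mathcal G$ is convex, optimality gives $\mathbb P_n[(Y-\widehat\phi)(\gamma-\widehat\phi)]\le0$. Lemma 5 then applies with

$$\Delta=\sup_{\phi\in\mathcal G}(\mathbb P-\mathbb P_n)[(Y-\phi)(\gamma-\phi)] .$$

We use two standard facts (Shalev-Shwartz and Ben-David (2014), Chapter 26). The expected supremum of $\mathbb P-\mathbb P_n$ over a class is at most twice its Rademacher complexity. Composing each coordinate with a $c$-Lipschitz function multiplies that complexity by at most $c$.

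The function $a\mapsto(Y-a)(\gamma-a)$ is $4B$-Lipschitz on $[-B,B]$, so $\mathbb E\Delta\le8B\mathfrak R_n$. With Lemma 6,

$$d_{t+1}\le\kappa d_t+\|\gamma-\phi^*\|^2+16B\mathfrak R_n+\frac{\bar rB^2}{(1-\kappa)N}.$$

Iterating proves (i).

*Part (ii).* We combine Lemma 5 with the usual LASSO argument (Bühlmann and van de Geer (2011)). Write $\widehat\phi=\Psi\widehat\theta$, $\gamma=\Psi\theta$ and $v=\theta-\widehat\theta$. Optimality gives

$$\mathbb P_n[(Y-\widehat\phi)(\gamma-\widehat\phi)]\le\lambda_n\big(\|\theta\|_1-\|\widehat\theta\|_1\big).$$

The function $\widehat\phi$ is a convex combination of the functions $\pm B\Psi_k$. Lemma 5 therefore applies with

$$\Delta=W\|v\|_1+\lambda_n\big(\|\theta\|_1-\|\widehat\theta\|_1\big),\qquad W=\max_{j,k,\pm}\big|(\mathbb P-\mathbb P_n)[(Y\pm B\Psi_k)\Psi_j]\big| .$$

By Hoeffding's inequality, the event $W>\lambda_n$ has probability at most $4J^2e^{-n\lambda_n^2/(8B^2)}=n^{-2}$. We always have $W\le4B$ and $\|v\|_1\le2B$. Moreover,

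$$\|v\|_1+\|\theta\|_1-\|\widehat\theta\|_1\le2\sum_{j:\theta_j\ne0}|v_j|\le2\sqrt{S/\sigma}\,\|\widehat\phi-\gamma\| .$$

Put $\zeta=\lambda_n\sqrt{S/\sigma}$ and $a=\|\gamma-\phi^*\|$. Then

$$\begin{aligned}2\Delta&\le4\zeta\big(\|\widehat\phi-\phi^*\|+a\big)+16B^2\,\mathbf 1\{W>\lambda_n\}\\&\le\frac{1-\kappa}{2}\|\widehat\phi-\phi^*\|^2+\frac{8\zeta^2}{1-\kappa}+a^2+4\zeta^2+16B^2\,\mathbf 1\{W>\lambda_n\}.\end{aligned}$$

Since $\sigma\le1$ and $n\ge2$, we have $16B^2/n^2\le\zeta^2$. Lemmas 5 and 6 now yield

$$\frac{1+\kappa}{2}\,d_{t+1}\le\kappa d_t+2a^2+\frac{13\zeta^2+\bar rB^2/N}{1-\kappa}.$$

Iterate, and bound the initial term using $2\kappa/(1+\kappa)\le\sqrt\kappa$. □

### A.4 Proof of Proposition 4

Put $N_t(v)=\sum_{j<t}A^jF(M^jv)$. These maps have a common Lipschitz constant. For small $\epsilon$ and $e\in\mathcal E_\epsilon$, the equation

$$k_t=A^tk+N_t(e(k_t))$$

therefore has a unique solution, which is $2\|A^t\|$-Lipschitz in $k$. By induction,

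$$K^te(k)=M^te(k_t).\tag{A.3}$$

The right side has Lipschitz constant at most $2\epsilon\|M^t\|\|A^t\|$, so every iterate is well defined when $\epsilon$ is small.

*Part (i).* Choose Euclidean norms with $\|A\|<1$, $\|M\|<1$ and $\|M\|<\vartheta\sqrt{|\det A|}$. Let $L_F$ be the Lipschitz constant of $F$. Then $\sup|Ke|\le\epsilon$, and $Ke$ has Lipschitz constant at most $\epsilon\|M\|\|A\|/(1-\epsilon L_F)$. Thus $K$ preserves $\mathcal E_\epsilon$ for small $\epsilon$.

Let $k'$ and $\tilde k'$ be the successors of $k$ under $e$ and $\tilde e$. Since $|k'-\tilde k'|\le L_F|e(k')-\tilde e(\tilde k')|$,

$$|Ke(k)-K\tilde e(k)|\le\frac{\|M\|}{1-\epsilon L_F}\,|(e-\tilde e)(k')| .$$

The bijection $k'\mapsto k=A^{-1}(k'-F(e(k')))$ is Lipschitz, with Jacobian at most $(1+\epsilon L_F)^d/|\det A|$ in absolute value. Square the last display, change variables, and take $\epsilon$ small.

*Part (ii).* The maps $N_t$ vanish at zero, and their derivatives converge uniformly to a continuous limit that is onto at zero. By the inverse function theorem, with constants uniform in $t$, there is a ball $V$ around zero with

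$$V\subseteq N_t(\{|v|\le\epsilon/2\})\quad\text{for all large }t .$$

Fix such a $t$ and a point $w=N_t(v)\in V$ with $|v|\le\epsilon/2$. Choose a unit vector $\mathbf u$ with $|M^t\mathbf u|=\|M^t\|\ge\operatorname{spr}(M)^t$. For a compactly supported Lipschitz function $\chi$, compare the rules $\tilde e=v$ and $e=v+\theta\chi\mathbf u$. Use (A.3), divide by $\theta$, and let $\theta\to0$. Fatou's lemma gives

$$\operatorname{spr}(M)^{2t}\int\chi(A^tk+w)^2\,\omega(dk)\le C_0^2\vartheta^{2t}\int\chi^2\,d\omega .$$

Take a closed ball $X$ around zero with $\omega(X)>0$, and let $\chi$ decrease to the indicator of $A^tX+w$. Then

$$\omega(A^tX+w)\ge C_0^{-2}\big(\operatorname{spr}(M)/\vartheta\big)^{2t}\,\omega(X)\qquad\text{for every }w\in V.\tag{A.4}$$

Choose a maximal family of disjoint sets $A^tX+w_i$ with $w_i\in V$. The sets $2A^tX+w_i$ cover $V$, so the family has at least $|V|/(2^d|X|\,|\det A|^t)$ members. They all lie in a bounded set that does not depend on $t$. Summing (A.4) over the family shows that $(\kappa_*/\vartheta)^{2t}$ is bounded in $t$. Hence $\vartheta\ge\kappa_*$.

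*Part (iii).* Let $M\mathbf u=\operatorname{spr}(M)\mathbf u$ with $\mathbf u\ne0$, and choose an integer $n$ with $\kappa_*n/(n+1)>1$.

The orbit of any $k_0\ne0$ under $A$ consists of distinct points and tends to zero. For $k_0$ small, there is thus a ball $O$ around $k_0$ such that $A^{-1}O,O,\dots,A^nO$ are disjoint and lie in the sampling region. Take a non-zero smooth $\chi_0$ supported in $O$, and put

$$\chi_j(k)=|\det A|^{-j/2}\chi_0(A^{-j}k),\qquad\chi=\sum_{j=0}^n\chi_j .$$

The functions $\chi_{-1},\dots,\chi_n$ are orthogonal in $L^2(dk)$ and have equal norms. They satisfy $\chi_j(Ak)=|\det A|^{-1/2}\chi_{j-1}(k)$.

Use the basis function $\chi\mathbf u$, whose span contains the solution $e=0$. Least-squares time iteration sends the coefficient $\theta$ to

$$\theta'=\theta\operatorname{spr}(M)\,\frac{\int\chi(k')\chi(k)\,dk}{\int\chi^2\,dk}.$$

As $\theta\to0$, $k'\to Ak$ uniformly. Therefore $\theta'/\theta\to\kappa_*n/(n+1)>1$, and the solution is repelling. □
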